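# Exact worst-case convergence thresholds for adaptive CQ step sizes on inconsistent split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Wang added a positive number σ to the denominator of the self-adaptive step size of the CQ algorithm. We ask how much inconsistency this number allows the algorithm to tolerate. We work in real Hilbert spaces with exact projections, assume that a least-squares solution exists, and group problems by three numbers: ‖A‖, the least residual, and the norm of the gradient at a solution. For every step size that is a positive continuous function of the residual and the gradient norm, the algorithm converges weakly on a whole group unless it has a two-cycle on an explicit planar member of that group. These cycles also determine the worst lower limit of the residuals. For the Zhou–Wang step size with constant parameters σ > 0 and 0 < ρ ≤ 2, convergence on a whole group holds exactly when the step size evaluated at a solution is at most 2/‖A‖². For every ρ ∈ (2,4) this test fails on some groups. We identify those groups and give the exact criterion there as well.

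**MSC:** 47J25; 65K10; 90C25

**Keywords:** split feasibility problem; inconsistent problem; adaptive step size; Polyak step size; two-cycle

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. With noisy data there may be no such point. One then looks for a least-squares solution, that is, a point of

$$S=\operatorname*{argmin}_{x\in C}f(x),\qquad f(x)=\tfrac12\|w(x)\|^2,\qquad w(x)=(I-P_Q)Ax. \tag{1.1}$$

Byrne's CQ algorithm [2, 3] is

$$x_1\in C,\qquad x_{n+1}=P_C\big(x_n-\tau_n\nabla f(x_n)\big). \tag{1.2}$$

With a constant step size in $(0,2/\|A\|^2)$, it converges weakly to a point of $S$ whenever $S\ne\emptyset$, whether or not the SFP is consistent.

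To avoid computing $\|A\|$, Yang [4] used $\tau_n=\rho_n/\|\nabla f(x_n)\|$, and López *et al.* [5] used $\tau_n=\rho_nf(x_n)/\|\nabla f(x_n)\|^2$. Zhou and Wang [6] kept the denominator away from zero by taking

$$\tau_n=\frac{\rho_nf(x_n)}{(\|\nabla f(x_n)\|+\sigma_n)^2},\qquad 0<\rho_n<4, \tag{1.3}$$

with $0<\sigma_n<1$. Their theorems allow $C$ and $Q$ to be replaced by half-spaces. Their experiments use exact projections, as we do, and lead them to recommend very small $\sigma_n$. The convergence theorems in [5, 6], and later ones such as [7], assume consistency.

On a consistent problem, $\nabla f(x)=0$ forces $f(x)=0$, so $\sigma_n$ only removes an indeterminate quotient. On an inconsistent problem the numerator of (1.3) stays positive, and $\sigma_n$ controls the size of the steps near a solution. This suggests our question: *exactly how much inconsistency does a given σ tolerate?*

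Methods for inconsistent feasibility problems are surveyed in [8]. For $\sigma_n=0$, (1.3) is a Polyak step with an underestimated optimal value. Polyak [9] showed that the best iterate of such a method approaches a neighbourhood of the optimum. Orabona and D'Orazio [10] proved instability and exhibited cycles in the unconstrained case. Zhang *et al.* [11] obtained exact convergence on inconsistent problems by making Polyak-like steps diminish. Lee [12] studied a piecewise linear setting in which projection compensates for a wrong target value. Here we give necessary and sufficient conditions for convergence with steps that do not diminish.

Assume that $S\neq\emptyset$. For $z\in S$ put

$$\delta=\|w(z)\|>0,\qquad \gamma=\frac{\|\nabla f(z)\|}{\|A\|\,\delta}\in[0,1]. \tag{1.4}$$

These numbers do not depend on $z$. We call a step size rule *reliable* for given values of $(\|A\|,\delta,\gamma)$ if (1.2) converges weakly to a point of $S$ for every problem with these values and every $x_1\in C$.

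Theorem 3.2 decides reliability for every rule that is a positive continuous function of $\|w(x_n)\|$ and $\|\nabla f(x_n)\|$. For (1.3) with constant parameters $\rho$ and $\sigma\ge0$, the answer involves the step size at a solution,

$$\tau_*=\frac{\rho f(z)}{(\|\nabla f(z)\|+\sigma)^2}\in(0,\infty].$$

- If $\sigma=0$, the rule is reliable if and only if $\tau_*<2/\|A\|^2$.
- If $\sigma>0$ and $\rho\le2$, it is reliable if and only if $\tau_*\le2/\|A\|^2$.
- For every $\rho\in(2,4)$, there are a problem and a $\sigma>0$ for which $\tau_*<2/\|A\|^2$ and the algorithm has a two-cycle.

In the first two cases Byrne's bound needs to hold only at the solution, although the steps taken elsewhere may exceed it.

The proof pairs a Lyapunov function with a family of cycles. Cycles are used systematically to disprove convergence of first-order methods in [13], and zigzag orbits on which a Polyak step is constant appear in [14]. Our Lyapunov function is the squared distance to the shifted point $z-\nabla f(z)/\|A\|^2$. With this shift there is no gap between the convergence proof and the cycles.

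Section 2 contains the tools. Section 3 proves the general criterion and applies it to (1.3). Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

From now on $S\ne\emptyset$ and $\delta>0$. The first two propositions are standard.

**Proposition 2.1** (see [15])

(i) *If $K$ is a nonempty closed convex set and $k\in K$, then $k=P_Kx$ if and only if*

$$\langle x-k,k'-k\rangle\le0\quad\text{for all }k'\in K. \tag{2.1}$$

(ii) *The function $f$ is convex, differentiable and weakly lower semicontinuous, with $\nabla f(x)=A^*w(x)$.*

(iii) *A point $z\in C$ lies in $S$ if and only if $\langle\nabla f(z),x-z\rangle\ge0$ for all $x\in C$. In that case $P_C(z-\tau\nabla f(z))=z$ for all $\tau>0$.*

**Proposition 2.2** (Opial's lemma, see [15]) *If $\lim_n\|x_n-z\|$ exists for every $z\in S$, and every weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

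**Proposition 2.3** *Let $x\in C$ and $z\in S$. Write $w=w(x)$, $w_*=w(z)$, $v=w-w_*$ and $p=\langle w_*,v\rangle$. Then*

$$0\le\langle\nabla f(z),x-z\rangle\le p, \tag{2.2}$$

$$\langle\nabla f(x),x-z\rangle\ge\langle w,v\rangle=\|v\|^2+p=\|w\|^2-\delta^2-p. \tag{2.3}$$

*In particular, $\|v\|^2+2p=\|w\|^2-\delta^2$, and $w_*$ does not depend on $z\in S$.*

*Proof* We have $A(x-z)=v+k$ with $k=P_QAx-P_QAz$. By (2.1), $\langle w_*,k\rangle\le0\le\langle w,k\rangle$. Together with Proposition 2.1(iii), this gives the inequalities. The equalities follow by expanding $w=w_*+v$. If $x\in S$, then $\|v\|^2+2p=0$, so $v=0$. □

We normalize the problem by replacing $x,C,A,Q,\tau_n,\sigma_n$ with

$$\frac{\|A\|}{\delta}x,\qquad\frac{\|A\|}{\delta}C,\qquad\frac{A}{\|A\|},\qquad\frac1\delta Q,\qquad\|A\|^2\tau_n,\qquad\frac{\sigma_n}{\|A\|\delta}. \tag{2.4}$$

This divides $w$ by $\delta$ and $\nabla f$ by $\|A\|\delta$. It preserves $\gamma$ and the formulas (1.2) and (1.3). We may therefore assume that $\|A\|=\delta=1$. Let $\mathcal P(\gamma)$ denote the class of all such problems with $\|\nabla f(z)\|=\gamma$, and put

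$$\nu=\sqrt{1-\gamma^2}.$$

## 3 Main results

A *rule* is a continuous function $\varphi:(0,\infty)^2\to(0,\infty)$.

**Algorithm 3.1** Fix a rule $\varphi$, a number $\varepsilon>0$ and a point $x_1\in C$. Given $x_n$, put $r_n=\|w(x_n)\|$ and $g_n=\|\nabla f(x_n)\|$. If $g_n=0$, then $x_n\in S$ and we set $x_{n+1}=x_n$. Otherwise, apply (1.2) with any step size satisfying

$$\min\{\varepsilon,\varphi(r_n,g_n)\}\le\tau_n\le\varphi(r_n,g_n). \tag{3.1}$$

We speak of *full steps* if $\tau_n=\varphi(r_n,g_n)$ throughout. Reliability refers to full steps. The freedom in (3.1) will cover variable parameters in (1.3).

Fix $\gamma\in[0,1]$. In $\mathbb R^3$ define $u_*=(\gamma,0,\nu)$ and

$$W=\{u=(a,m,y):\ a\ge0,\ m>0,\ y\ge0,\ \langle u,u_*\rangle\ge1\},$$

$$U=\Big\{u\in W:\ \varphi\big(\|u\|,\sqrt{a^2+m^2}\big)\,m^2\ge2\langle u,u-u_*\rangle\Big\}. \tag{3.2}$$

Every $u\in W$ satisfies

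$$\langle u,u-u_*\rangle\ge\|u-u_*\|^2\ge m^2,\qquad \|u\|>1. \tag{3.3}$$

Put $R=\sup\{\|u\|:u\in U\}$, with $R=1$ if $U=\emptyset$.

**Theorem 3.2** *Let $\varphi$ be a rule and let $\gamma\in[0,1]$.*

(i) *For each $u\in U$ there is a problem in $\mathcal P(\gamma)$ on which Algorithm 3.1 with full steps has a two-cycle with $r_n\equiv\|u\|$. Here $C$ is a half-plane in $\mathbb R^2$ and $Q$ is the convex hull of three points of $\mathbb R^3$.*

(ii) *On every problem in $\mathcal P(\gamma)$, every sequence generated by Algorithm 3.1 satisfies $\liminf_nr_n\le R$.*

(iii) *If $U=\emptyset$, every such sequence converges weakly to a point of $S$, and $w(x_n)\to w_*$ in norm.*

*Consequently, $\varphi$ is reliable on $\mathcal P(\gamma)$ if and only if $U=\emptyset$. With full steps, the supremum of $\liminf_nr_n$ over all problems in $\mathcal P(\gamma)$ and all starting points equals $R$.*

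*Proof* **Step 1: the cycles.** Let $u=(a,m,y)\in U$. Put $\tau=\varphi(\|u\|,\sqrt{a^2+m^2})$ and $\ell=\tau m/2$. By (3.2) and (3.3),

$$m\ell\ge\langle u,u-u_*\rangle\ge m^2.$$

Let $A(s_1,s_2)=(s_1,s_2,0)$ and $C=\{s_1\ge0\}$. Put $x_\pm=(0,\pm\ell)$ and $u_\pm=(a,\pm m,y)$. Let $Q$ be the convex hull of $q_0=-u_*$ and $q_\pm=Ax_\pm-u_\pm$. Then

$$\begin{aligned}
\langle u_*,q_\pm-q_0\rangle&=1-\langle u,u_*\rangle\le0,\\
\langle u_\pm,q_0-q_\pm\rangle&=\langle u,u-u_*\rangle-m\ell\le0,\\
\langle u_\pm,q_\mp-q_\pm\rangle&=2m(m-\ell)\le0.
\end{aligned}$$

By (2.1), $w(0)=u_*$ and $w(x_\pm)=u_\pm$. Since $\nabla f(0)=(\gamma,0)$, we have $0\in S$, and the problem belongs to $\mathcal P(\gamma)$. The full step size at $x_\pm$ is $\tau$, and

$$P_C\big(x_\pm-\tau(a,\pm m)\big)=P_C(-\tau a,\mp\ell)=x_\mp.$$

This proves (i).

**Step 2: one iteration.** Take any problem in $\mathcal P(\gamma)$. Fix $z\in S$, put $G_*=\nabla f(z)$, and define

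$$V(x)=\|x-z\|^2+2\langle G_*,x-z\rangle=\|x-(z-G_*)\|^2-\gamma^2.$$

By (2.2), $V(x)\ge\|x-z\|^2$ on $C$.

Let $x\in C$ and $\tau>0$. We use the notation of Proposition 2.3 and write

$$G=\nabla f(x),\quad r=\|w\|,\quad g=\|G\|,\quad x^+=P_C(x-\tau G),\quad d=x-x^+.$$

Note that $g\le r$ and $\|G-G_*\|\le\|v\|$. Testing (2.1) with $z$ and with $x$ gives

$$\langle d,x^+-z\rangle\ge\tau\langle G,x^+-z\rangle,\qquad\tau\langle G,d\rangle\ge\|d\|^2. \tag{3.4}$$

We have $V(x^+)-V(x)=-2\langle d,x^+-z\rangle-\|d\|^2-2\langle G_*,d\rangle$. Hence (3.4) and (2.3) yield

$$V(x^+)-V(x)\le-2\tau\langle w,v\rangle+2\langle\tau G-G_*,d\rangle-\|d\|^2. \tag{3.5}$$

Applying (2.2) at $x$ and at $x^+$ shows that $\langle G_*,d\rangle\le p$. For $t\ge1$, add $2(t-1)(p-\langle G_*,d\rangle)\ge0$ to the right side of (3.5) and maximize over $d$. This gives

$$V(x^+)-V(x)\le-2\tau\langle w,v\rangle+2(t-1)p+\|\tau G-tG_*\|^2. \tag{3.6}$$

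We first treat short steps. If $1\le\tau<2$, take $t=\tau$. By (2.3), the right side of (3.6) is at most $-\tau(2-\tau)\|v\|^2$. If $\tau\le1$, write $\tau G-G_*=(G-G_*)-(1-\tau)G$. By (3.4), the right side of (3.5) is then at most

$$-2\tau\|v\|^2+2\|v\|\|d\|-\frac{2-\tau}{\tau}\|d\|^2\le\Big(-2\tau+\frac{\tau}{2-\tau}\Big)\|v\|^2\le-\tau\|v\|^2.$$

Since $\|v\|\ge r-1\ge0$, in both cases

$$V(x^+)-V(x)\le-\tfrac12\tau(2-\tau)(r-1)^2\qquad(0<\tau<2). \tag{3.7}$$

For long steps put $y=\sqrt{r^2-g^2}$ and $\zeta=1-\nu y$. The Cauchy–Schwarz inequality for the positive semidefinite operator $I-AA^*$ gives

$$1+p=\langle w,w_*\rangle=\langle G,G_*\rangle+\langle(I-AA^*)w,w_*\rangle\le\langle G,G_*\rangle+\nu y.$$

Therefore

$$\langle G,G_*\rangle\ge\zeta+p,\qquad\text{and in particular}\qquad\zeta\le\gamma g. \tag{3.8}$$

Choose $t=\max\{1,\tau\zeta/\gamma^2\}$, with $t=1$ if $\gamma=0$, and define the continuous function

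$$\Psi(\tau,r,g)=2\tau(r^2-1)-\tau^2g^2+2t\tau\zeta-t^2\gamma^2.$$

Expand the square in (3.6), and insert (3.8) and $\langle w,v\rangle=r^2-1-p$. The terms containing $p$ add up to $-2(t-1)(\tau-1)p$. Thus

$$V(x^+)-V(x)\le-\Psi(\tau,r,g)\qquad(\tau\ge1). \tag{3.9}$$

**Step 3: positivity of Ψ.** Consider any numbers satisfying

$$r>R,\qquad0<g\le r,\qquad\zeta\le\gamma g,\qquad2\le\tau\le\varphi(r,g), \tag{3.10}$$

with $y,\zeta,t$ defined as above. We claim that $\Psi(\tau,r,g)>0$.

Put $a=t\gamma/\tau\ge0$. The choice of $t$ gives $\gamma a\ge\zeta$ and $(t-1)(\gamma a-\zeta)=0$. (For $\gamma=0$, the first relation follows from (3.10).) Hence $t\zeta=\zeta-\gamma a+\tau a^2$, and

$$\Psi=2\tau(r^2-\gamma a-\nu y)-\tau^2(g^2-a^2). \tag{3.11}$$

If $a<g$, let $m=\sqrt{g^2-a^2}$ and $u=(a,m,y)$. Then $u\in W$, because $\gamma a\ge\zeta$. Also $u\notin U$, because $\|u\|=r>R$. So

$$\Psi=\tau\big(2\langle u,u-u_*\rangle-\tau m^2\big)>0.$$

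If $a=g$, then $\gamma a+\nu y\le r$, so $\Psi\ge2\tau(r^2-r)>0$.

If $a>g$, then $\gamma>0$ and $\gamma a>\zeta$. Hence $t=1$ and $\tau g<\gamma$. Moreover $r^2-\nu y\ge r(r-\nu)\ge1-\nu\ge\gamma^2/2$. Therefore

$$\Psi=2\tau(r^2-\nu y)-\gamma^2-\tau^2g^2>(\tau-2)\gamma^2\ge0.$$

This proves the claim.

**Step 4: convergence.** We may assume that $R<\infty$. We show that

$$r_n>R\ \text{ for all large }n\quad\Longrightarrow\quad V(x_n)\text{ converges and }r_n\to R. \tag{3.12}$$

By (2.3),

$$g_n\|x_n-z\|\ge r_n(r_n-1), \tag{3.13}$$

so $g_n>0$ whenever $r_n>R$. By (3.7)–(3.9) and Step 3, $V(x_n)$ is eventually decreasing. Hence it converges, and $\{x_n\}$, $\{r_n\}$ and $\{g_n\}$ are bounded.

Suppose that $r_n\to r>R$ along a subsequence. By (3.13) and (3.1), we can pass to a further subsequence along which $g_n\to g>0$ and $\tau_n\to\tau\in(0,\varphi(r,g)]$. If $\tau<2$, then (3.7) keeps $V(x_n)-V(x_{n+1})$ away from zero along this subsequence. If $\tau\ge2$, the limits satisfy (3.10), and the same follows from (3.9), Step 3 and the continuity of $\Psi$. Either case contradicts the convergence of $V(x_n)$. This proves (3.12), and (ii) follows.

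Now let $U=\emptyset$, so that $R=1$. If some $r_n=1$, then $x_n\in S$ and the sequence is constant from then on. Otherwise (3.12) applies for every $z\in S$. Since $r_n\to1$, Proposition 2.3 gives $w(x_n)\to w_*$ and $\langle G_*,x_n-z\rangle\to0$. Hence $\|x_n-z\|$ converges. Every weak cluster point lies in $C$ and minimizes $f$ there, by weak lower semicontinuity. Proposition 2.2 gives (iii). □

We now turn to the step size of Zhou and Wang. We allow any $\sigma\ge0$, so that the step size of López *et al.* is included.

**Algorithm 3.3** Fix $\rho\in(0,4)$ and $\sigma\ge0$, and put $\kappa=\sqrt\rho/2\in(0,1)$. Run Algorithm 3.1 with full steps and the rule

$$\varphi(r,g)=\frac{2\kappa^2r^2}{(g+\sigma)^2}. \tag{3.14}$$

This is (1.3) with constant parameters, and $\tau_*=2\kappa^2/(\gamma+\sigma)^2$.

**Theorem 3.4** *Algorithm 3.3 is reliable on $\mathcal P(\gamma)$ if and only if*

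$$F(m,T):=\kappa\sqrt{m^2+\frac1{1+T^2}}-\sqrt{m^2+(\gamma-\nu mT)^2}<\sigma\quad\text{for all }m>0,\ T\ge0. \tag{3.15}$$

*Moreover, the following statements hold.*

(a) *If $\sigma=0$, it is reliable if and only if $\gamma>\kappa$, that is, $\tau_*<2$.*

(b) *Let $\sigma>0$, and suppose that $\gamma\ge\kappa$ or $\gamma(\gamma+\kappa)\le1$. Then it is reliable if and only if $\sigma\ge\kappa-\gamma$, that is, $\tau_*\le2$.*

(c) *If $\gamma<\kappa$ and $\gamma(\gamma+\kappa)>1$, then $\sup F>\kappa-\gamma$. For $\kappa-\gamma<\sigma<\sup F$ we have $\tau_*<2$, and yet some problem in $\mathcal P(\gamma)$ has a two-cycle.*

*Case* (c) *occurs for some $\gamma$ if and only if $\rho>2$.*

*Proof* We first reduce (3.2) to the plane $\langle u,u_*\rangle=1$. Each $u\in W$ has the form $u_0/\lambda$, where $0<\lambda\le1$ and $u_0=(a_0,m_0,y_0)\in W$ lies in this plane. The condition $u\in U$ reads

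$$\frac{\kappa^2m_0^2}{\big(\sqrt{a_0^2+m_0^2}+\lambda\sigma\big)^2}+\frac{\lambda}{\|u_0\|^2}\ge1.$$

The left side is convex in $\lambda\in[0,1]$ and is less than $1$ at $\lambda=0$. So $u\in U$ implies $u_0\in U$.

The points of $W$ in the plane are the points

$$u=u_*+m(-\nu T,1,\gamma T),\qquad m>0,\quad T\in\mathbb R,$$

with nonnegative coordinates. They satisfy $\langle u,u-u_*\rangle=\|u\|^2-1=m^2(1+T^2)$. Write

$$M=\sqrt{m^2+(1+T^2)^{-1}},\qquad g=\sqrt{m^2+(\gamma-\nu mT)^2}.$$

Then $M^2=\|u\|^2m^2/\langle u,u-u_*\rangle$. Hence $u\in U$ exactly when $F=\kappa M-g\ge\sigma$.

If $T<0$, then $F(m,T)\le F(m,0)$. If $\nu mT>\gamma$, then $F(m,T)\le F(m,\gamma/(\nu m))$. Thus only the values $T\ge0$ with $\nu mT\le\gamma$ matter, and all of these give points of $W$. The criterion (3.15) now follows from Theorem 3.2.

Applying the Cauchy–Schwarz inequality to $\gamma=(\gamma-\nu mT)+T\cdot\nu m$ gives $g\ge\gamma M$. Hence

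$$F(m,T)\le(\kappa-\gamma)M,\qquad\text{with equality if }\nu m=\frac{\gamma T}{1+T^2}. \tag{3.16}$$

Also $F(m,0)\to\kappa-\gamma$ as $m\to0$. These two facts prove (a), where the equality case handles $\gamma=\kappa$. They also prove (b) for $\gamma\ge\kappa$, and they show that $\sigma\ge\kappa-\gamma$ is always necessary.

To finish (b), assume that $\gamma<\kappa$ and $\kappa\gamma\le\nu^2$. It suffices to prove $\kappa M<g+\sigma$ for $\sigma=\kappa-\gamma$. Put

$$\theta=\frac g{g+\sigma}\in(0,1),\quad X=T^2,\quad\alpha=\frac{\gamma^2}{\theta},\quad\beta=\frac{\sigma^2}{1-\theta},\quad B=\frac{\nu^2}{1-\theta\kappa^2}.$$

Then $(g+\sigma)^2=g^2/\theta+\beta$. By the Cauchy–Schwarz inequality,

$$g^2-\theta\kappa^2m^2=(1-\theta\kappa^2)m^2+(\gamma-\nu mT)^2\ge\frac{\gamma^2}{1+BX},$$

and this is strict when $X=0$. Therefore

$$(g+\sigma)^2-\kappa^2M^2\ge h:=\frac{\alpha}{1+BX}+\beta-\frac{\kappa^2}{1+X}, \tag{3.17}$$

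again strictly when $X=0$. Using $\kappa=\gamma+\sigma$ and $\gamma^2+\nu^2=1$, we compute

$$E:=\alpha+\beta-\kappa^2=\frac{(\theta\kappa-\gamma)^2}{\theta(1-\theta)}\ge0,\qquad K:=\alpha B-\kappa^2=\frac{(\theta\kappa^2-\gamma^2)(\theta\kappa^2-\nu^2)}{\theta(1-\theta\kappa^2)}.$$

For $X=0$ we have $h=E\ge0$, which is enough. It remains to prove $h>0$ for $X>0$.

If $\theta\kappa^2\le\gamma^2$, then $B\le1$ and $(1+X)h\ge E+\beta X>0$. If $\theta\kappa^2>\gamma^2$, we use

$$(1+X)(1+BX)h=E+\big(E(1+B)-K\big)X+\beta BX^2\ge E-KX+\beta BX^2. \tag{3.18}$$

When $\theta\kappa^2\le\nu^2$, we have $K\le0$, and the right side is positive. When $\theta\kappa^2>\nu^2$, the hypothesis $\kappa\gamma\le\nu^2$ gives

$$0<\theta\kappa^2-\nu^2\le\kappa(\theta\kappa-\gamma)\le\theta\kappa-\gamma.$$

Also $(\theta\kappa^2-\gamma^2)/\theta=\beta-E$ and $\theta\kappa^2-\gamma^2\le\nu^2$. Comparing factor by factor, we obtain

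$$K^2=\frac{(\theta\kappa^2-\nu^2)^2}{\theta(1-\theta\kappa^2)}\cdot\frac{\theta\kappa^2-\gamma^2}{\theta}\cdot\frac{\theta\kappa^2-\gamma^2}{1-\theta\kappa^2}\le E\cdot\beta\cdot B.$$

Thus $KX\le\frac12(E+\beta BX^2)$, and the right side of (3.18) is again positive. This proves (b).

In case (c) we have $\gamma>0$ and $\kappa\gamma>\nu^2$. Taylor expansion as $m\to0$ gives

$$F\Big(m,\frac{\nu m}{\kappa}\Big)=\kappa-\gamma+\frac{(\kappa-\gamma)(\kappa\gamma-\nu^2)}{2\kappa\gamma}\,m^2+O(m^4).$$

Hence $\sup F>\kappa-\gamma$, and Theorem 3.2(i) supplies the cycles. Finally, some $\gamma<\kappa$ satisfies $\gamma(\gamma+\kappa)>1$ exactly when $2\kappa^2>1$, that is, when $\rho>2$. □

Since $F<\kappa$ everywhere, the choice $\sigma\ge\kappa$ is reliable for every $\gamma$. By (a) and (b) with $\gamma=0$, no smaller value has this property. In the original units, a given $\sigma>0$ therefore tolerates every problem with prescribed $\|A\|$ and $\delta$ precisely when

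$$\delta\le\frac{2\sigma}{\sqrt\rho\,\|A\|}.$$

If $\rho\le2$ and $\|\nabla f(z)\|$ is also prescribed, the exact bound is $\delta\le2(\sigma+\|\nabla f(z)\|)/(\sqrt\rho\,\|A\|)$.

For $\sigma=0$ we can also evaluate $R$ in closed form.

**Theorem 3.5** *For Algorithm 3.3 with $\sigma=0$, the supremum of $\liminf_nr_n$ over all problems in $\mathcal P(\gamma)$ and all starting points is*

$$R=\begin{cases}1,&\gamma>\sqrt\rho/2,\\[4pt]\dfrac{\sqrt{1-\gamma^2}}{1-\rho/4},&\gamma\le\sqrt\rho/2.\end{cases}$$

*Proof* By Theorem 3.2 it suffices to compute $R$. The first case follows from Theorem 3.4(a).

Let $\gamma\le\kappa$ and $u=(a,m,y)\in U$. Put $r=\|u\|$, $g=\sqrt{a^2+m^2}$ and $c=a/g$. The inequality in (3.2), followed by the Cauchy–Schwarz inequality, gives

$$r^2(1-\kappa^2+\kappa^2c^2)\le c\gamma g+\nu y\le r\sqrt{\nu^2+c^2\gamma^2}\le r\nu\Big(1+\frac{c^2\gamma^2}{\nu^2}\Big).$$

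Since $\gamma^2/\nu^2\le\kappa^2/(1-\kappa^2)$, it follows that $r\le\nu/(1-\kappa^2)$.

Suppose that $\gamma<\kappa$. Then $1/\nu<\nu/(1-\kappa^2)$. For any $y$ strictly between these numbers and all small $m>0$, we have $(1-\kappa^2)(m^2+y^2)\le\nu y$. So $(0,m,y)\in U$, and the bound is sharp.

Suppose that $\gamma=\kappa$. The equality cases of (3.16) with $T>0$ give points of $U$ with

$$\|u\|^2=1+\frac{\gamma^2T^2}{\nu^2(1+T^2)}\longrightarrow\frac1{\nu^2}\qquad(T\to\infty).$$

Here $1/\nu=\nu/(1-\kappa^2)$, so the bound is sharp again. □

The worst residual thus jumps at the threshold. For $\rho=2$ the iteration is Polyak's projected method for $x\mapsto\operatorname{dist}(Ax,Q)$ with target $0$, and his bound on the best residual is $2\delta$ (see [9, 10]). The exact worst case is $2\delta\sqrt{1-\gamma^2}$ for $\gamma\le1/\sqrt2$, and it drops from $\sqrt2\,\delta$ to $\delta$ as $\gamma$ passes $1/\sqrt2$.

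The positive results extend to variable parameters. Suppose that in (1.3) we have $0<\underline\rho\le\rho_n\le\rho$ and $\sigma\le\sigma_n\le\overline\sigma<\infty$. Since $g_n\le r_n$ and $r_n\ge1$, condition (3.1) holds for the rule (3.14) with $\varepsilon=\underline\rho/(2(1+\overline\sigma)^2)$. Hence (3.15) still guarantees weak convergence to a point of $S$. Taking $\sigma=0$ shows that the value in Theorem 3.5 is still an upper bound for $\liminf_nr_n$.

## 4 Examples

### 4.1 A two-cycle although the step size at the solution is admissible

Take $\rho=81/25$, $\gamma=4/5$, $\nu=3/5$ and $\sigma=5/48$. Then

$$\tau_*=\frac{81}{50}\Big(\frac{240}{217}\Big)^2<1.99.$$

The point $u=(5/8,\,5\sqrt7/24,\,5/6)$ satisfies $\langle u,u_*\rangle=1$, $\|u\|^2=25/18$ and $\sqrt{a^2+m^2}=5/6$. The step size there is $\tau=64/25$, and

$$\tau m^2=\frac79=2\langle u,u-u_*\rangle.$$

So $u\in U$, and Step 1 of the proof of Theorem 3.2 gives a two-cycle.

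### 4.2 Letting σₙ tend to zero

Let $\gamma<\kappa$, keep $\rho$ constant, and take any positive sequence $\sigma_n\to0$, as suggested in [6] for consistent problems. Use $A$ and $C$ from Step 1, with $Q=\{-u_*\}$. Then $S=\{0\}$. Starting from $(0,s_1)$, the iterates are $(0,s_n)$ with

$$s_{n+1}=(1-\tau_n)s_n,\qquad\tau_n=\frac{2\kappa^2(1+s_n^2)}{\big(\sqrt{\gamma^2+s_n^2}+\sigma_n\big)^2}.$$

If $s_n\to0$, then $\tau_n>2$ for large $n$, which forces $s_n=0$ for some $n$. Each map $s_n\mapsto s_{n+1}$ is analytic and nonconstant on both open half-lines, so it has countable fibres. Hence the iterates converge to the solution for at most countably many $s_1$.

### 4.3 Relaxed projections

The algorithms of [6] project onto half-spaces built from convex functions $c$ and $q$ with $C=\{c\le0\}$ and $Q=\{q\le0\}$. If $c$ is affine and $q=\operatorname{dist}(\cdot,Q)$, the relaxed and exact iterations coincide. All the counterexamples above therefore apply to the relaxed iteration too.

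The positive results do not extend to arbitrary $q$. Let $C=H_1=\mathbb R$, $Ax=(x,0)$ and $q(y_1,y_2)=|y_1|+y_2+\delta$, and choose subgradients of the form $(\pm1,1)$. The least residual is $\delta$. At $x_n$ the relaxed gradient has norm $g=(|x_n|+\delta)/2\ge\delta/2$, and the relaxed objective equals $g^2$. Each move has length $\rho g^3/(g+\sigma)^2$, which is bounded away from zero. So the iterates never converge, however small $\delta>0$ is.

## 5 Concluding remarks

With exact projections, the term $\sigma$ in the Zhou–Wang step size buys a precise amount of tolerance to inconsistency. For $\rho\le2$, this amount is found by testing Byrne's bound at the solution. For $2<\rho<4$ the same test is exact outside the region of Theorem 3.4(c). Inside that region the threshold is the supremum in (3.15), for which we have no closed form.

The necessity statements concern the worst case in $\mathcal P(\gamma)$, and an individual problem may behave better. Theorem 3.2 applies to any other positive continuous rule based on the residual and the gradient norm. It reduces the worst-case convergence question in Hilbert space to one inequality in three real variables.
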